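# The Safety Margin Needed to Model Wasserstein Ambiguity by Stochastic Difference Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a stochastic difference inclusion can model a system whose disturbance law ranges over a $p$-Wasserstein ball of radius $\varepsilon$ on $\mathbb R^m$, with $1<p<\infty$. We use the reach probability of Ghanbarpour and Sankaranarayanan, in which the adversary sees future random inputs. The systems are nonexpansive, may be time-varying, and have a second random input of known law. Such a system needs a safety margin of at most $\varepsilon$ per disturbance. We determine the margin needed by the best sound inclusion on the same state space, in the worst case over these systems. For every nominal law with finite $p$th moment, it equals an explicit mean radius up to factors depending only on $p$. For a nominal law with a density and $m\ge2$, it is asymptotic to $c\,\varepsilon^{p/(m+p)}$ as $\varepsilon\to0$, and we find $c$ exactly. The lower bound allows state-dependent and nonconvex inclusions, and it does not depend on the choice of barrier function.

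## 1 Introduction

The law of a disturbance is rarely known exactly, so safety is often required for a whole family of laws. Ghanbarpour and Sankaranarayanan [8] propose treating such families through a stochastic difference inclusion $x^+\in G(x,v)$. The input $v$ has one fixed law, and the choice of law is absorbed into the set-valued map. Barrier functions then bound the probability that some trajectory enters an unsafe set $X_u$. They describe this reduction for parametric families and name Wasserstein families as a direction for future work.

Our goal is to determine how far their framework extends in that direction. Let the disturbance law range over a $p$-Wasserstein ball of radius $\varepsilon$ around a nominal law $\mu$ on $\mathbb R^m$. Here $1<p<\infty$, and $\mu$ has finite $p$th moment. We call an inclusion *sound* if it never underestimates a one-step reach probability.

We measure conservatism by a margin. Suppose that after $k$ disturbances the nominal trajectory is farther than $L+\kappa k$ from $X_u$, where $L$ is large. For nonexpansive dynamics, any $\kappa>\varepsilon$ then makes the ambiguous system safe with high probability. Let $\kappa^*$ be the corresponding threshold for the best sound inclusion, in the worst case over the nonexpansive systems of Section 2.

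We first prove that, in every dimension,

$$\frac{p}{2(p+1)}\int r\,d\mu\ \le\ \kappa^*\ \le\ \frac{p+1}{p-1}\int r\,d\mu ,$$

where $r(z)$ is the radius of the largest ball around $z$ that can be emptied within the transport budget (Theorem 16). Next, for $m\ge2$ and $\mu$ with density $f$, we show that

$$\kappa^*\sim c_{m,p}\;\varepsilon^{\frac p{m+p}}\int f^{\,1-\frac1{m+p}}\qquad(\varepsilon\to0),$$

with an explicit constant $c_{m,p}$ (Theorem 19).

The upper bounds come from inclusions whose values are balls of random radius. The lower bounds come from a system for which *every* sound inclusion reaches the unsafe set with probability one (Theorem 15). Whenever the lower bound exceeds $\varepsilon$, the true worst-case probability for this system is exponentially small in the distance to the unsafe set. For example, with standard Gaussian noise in dimension ten, $p=2$ and $\varepsilon=0.01$, inclusions need a margin above $1.3$.

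### 1.1 Related Work

Yang [19] treats distributionally robust safety directly, as a dynamic game. More recent direct approaches include Wasserstein safety filters [7] and bounds under moment uncertainty [12]. We ask instead what is lost by passing to an inclusion. Grammatico, Subbaraman and Teel [10] showed that the information available to the selection matters for the robustness of stochastic systems. Our soundness condition is the inequality by which Artstein [1] characterized the laws of selections of a random set.

The closest results on enclosing a Wasserstein ball are scalar. Boso et al. [4] compute envelopes of distribution functions for a $1$-Wasserstein ball on an interval. Mao, Wang and Wu [13] compute suprema of Wasserstein balls under stochastic dominance, including for linear functions of a random vector. Proposition 20 uses this envelope idea. To our knowledge, no bounds were known for the best multivariate enclosure or for arbitrary state-dependent inclusions.

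The exponent $p/(m+p)$ appears in the estimate $W_\infty^{m+p}\le C\,W_p^p$ of Bouchitté, Jimenez and Rajesh [5]. Jylhä and Rajala [11] generalize it and test its sharpness by moving the mass of one ball. These estimates compare two laws on a common compact connected support. Here a single random set must serve all laws in the ball, and the support is arbitrary.

Several other ideas are borrowed. Lemma 7 starts from weak duality for worst-case probabilities [3]. The radius $r$ is a relative of the distance to a measure [6]. The function $J$ in Lemma 12 is a discrete version of the Johnson–Mehl growth time [14]. Section 5 follows the localization pattern of Zador's theorem in quantization [9].

**Notation.** The Euclidean norm on $\mathbb R^m$ is $|\cdot|$, and $\omega_m$ is the volume of its unit ball. We write $d_A$ for the distance to a set $A$, $\mathcal I_A$ for its indicator, and $a_+=\max\{a,0\}$. The uniform law on $(0,1)$ is $\mathcal U$, and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$. We set

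$$b:=\int_{\mathbb R^m}(1-|w|)_+^p\,dw=\omega_m\,\frac{m!\,\Gamma(p+1)}{\Gamma(m+p+1)} .$$

## 2 Preliminaries

This section defines the ambiguous system, its inclusion models, and the margin by which we compare them.

### 2.1 Systems with Wasserstein Ambiguity

Throughout, $1<p<\infty$, $\varepsilon>0$, and $\mu$ is a probability measure on $\mathbb R^m$ with finite $p$th moment. Let $\mathcal P=\{\nu: W_p(\mu,\nu)\le\varepsilon\}$. Consider

$$x_{k+1}=g_k(x_k,w_k,\xi_k),\qquad x_k\in\mathbb R^n, \tag{1}$$

with Borel maps $g_k$. The input $w_k\in\mathbb R^m$ is ambiguous, while $\xi_k\in(0,1)$ has a known law.

An input process is *admissible* if, given the past, $(w_k,\xi_k)$ has law $\nu_k\otimes\mathcal U$, where $\nu_k\in\mathcal P$ may depend on the past. The *nominal trajectory* $\bar x_k$ corresponds to $\nu_k=\mu$ for all $k$.

**Assumption 1 (Nonexpansiveness).** There are a norm on $\mathbb R^n$ and numbers $\ell_k\in\{0,1\}$ such that

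$$\|g_k(x,w,\xi)-g_k(x',w',\xi)\|\le\|x-x'\|+\ell_k|w-w'| .$$

We write $n_k=\sum_{j<k}\ell_j$ for the number of ambiguous disturbances that act before time $k$.

### 2.2 Inclusion Models and Reachability

A *model* is an inclusion

$$\Sigma:\quad x_{k+1}\in G_k(x_k,v_k),\qquad x_k\in\mathbb R^n .$$

The $v_k$ are i.i.d. in a Polish space, and each $G_k$ has nonempty closed values and a Borel graph. We require no convexity, boundedness or continuity.

For closed $X_u$ and $N\in\overline{\mathbb N}$, let $\mathsf P_N^\Sigma(x_0,X_u)$ be the probability that some trajectory from $x_0$, for the sampled inputs $v_0,v_1,\dots$, enters $X_u$ within $N$ steps. This is the quantity in [8, Definition 14]. The trajectory is chosen after the inputs are drawn.

Reachability events are projections of Borel sets, so they are universally measurable. We work with completed measures.

**Definition 2 (Sound Model).** The model $\Sigma$ is *sound* for (1) if, for all $k$, $x$, $\nu\in\mathcal P$ and closed $A\subseteq\mathbb R^n$,

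$$(\nu\otimes\mathcal U)\{(w,\xi): g_k(x,w,\xi)\in A\}\le\mathbb P\big(G_k(x,v)\cap A\ne\emptyset\big).$$

### 2.3 Safety Margin

**Definition 3 (Margin).** The model $\Sigma$ has *margin* $\kappa\ge0$ if there is a function $\eta$, with $\eta(L)\to0$ as $L\to\infty$, such that

$$\mathsf P_N^\Sigma(x_0,X_u)\le\mathbb P\big(\exists k\le N:\ d_{X_u}(\bar x_k)\le L+\kappa n_k\big)+\eta(L) \tag{2}$$

for all $x_0$, $N$, $L>0$ and closed $X_u$. We let $\kappa^*$ be the infimum of all $\kappa$ such that every system satisfying Assumption 1, in any state dimension, has a sound model with margin $\kappa$.

The ambiguous system itself provides the benchmark.

**Lemma 4.** *Let Assumption 1 hold and let $\kappa>\varepsilon$. Then (2) holds with its left side replaced by the supremum, over admissible inputs, of the probability that (1) enters $X_u$ within $N$ steps.*

**Proof.** See Appendix A.1. ∎

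**Definition 5 (Clearing Radius).** For $z\in\mathbb R^m$, let $r(z)$ be the unique positive solution of

$$\int\big(r(z)-|w-z|\big)_+^p\,d\mu(w)=\varepsilon^p . \tag{3}$$

The integral is the cost of moving all mass out of the open ball of radius $r(z)$ around $z$. It follows from (3) that $r$ is $1$-Lipschitz, that $r\ge\varepsilon$, and that $r(z)\to\infty$ as $|z|\to\infty$. In particular, $r$ is $\mu$-integrable.

## 3 Random Ball Models

In this section we construct sound models. Let $\bar w\sim\mu$, and let $T\ge1$ be independent of $\bar w$, with

$$\mathbb P(T\ge t)=\Big(\frac2{1+t}\Big)^p\quad(t\ge1),\qquad \mathbb E[T]=\frac{p+1}{p-1}.$$

The basic construction is the ball of radius $T\,r(\bar w)$ around $\bar w$. For the sharp constant in Section 5, we also need to drop the factor $T$ at suitable points.

**Definition 6 (Regular Point).** Let $\theta\ge1$, $z\in\mathbb R^m$ and $s=\theta r(z)$. The point $z$ is *$\theta$-regular* if $\int_{\{d_A\le s\}}d_A^p\,d\mu\ge\varepsilon^p$ for every closed $A$ with $d_A(z)=s$.

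**Lemma 7.** *Let $\theta,Q\ge1$. Let $E$ be a Borel set, possibly empty, such that for each $w\in E$ all points within distance $Q\theta r(w)$ of $w$ are $\theta$-regular. Put*

$$\rho=\begin{cases}\theta\, r(\bar w)&\text{if }\bar w\in E\text{ and }T\le Q,\\ \theta\, T\,r(\bar w)&\text{otherwise.}\end{cases}$$

*Then $\nu(A)\le\mathbb P(d_A(\bar w)\le\rho)$ for all $\nu\in\mathcal P$ and all closed $A\subseteq\mathbb R^m$.*

**Proof.** Assume $A\ne\emptyset$. Write $d=d_A$ and $h(w)=\mathbb P(\rho\ge d(w)\mid\bar w=w)$. We have $h=1$ wherever $d\le\theta r$. Hence we may assume that the closed set $D=\{d\ge\theta r\}$ is nonempty.

Since $r\to\infty$ at infinity, $d$ attains its minimum $s>0$ over $D$ at some point $z$. No point $w$ satisfies $\theta r(w)<d(w)\le s$, because a small step from $w$ toward $A$ would give a point of $D$ with $d<s$. Therefore $s=\theta r(z)$, and $h=1$ on $\{d\le s\}$.

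For all $w,w'$,

$$\mathcal I_A(w')\le\big(1-d(w)^p/s^p\big)_++|w-w'|^p/s^p .$$

Integrating against an optimal coupling of $\mu$ and $\nu$ gives

$$\nu(A)\le\mu(d\le s)+s^{-p}\Big(\varepsilon^p-\int_{\{d\le s\}}d^p\,d\mu\Big).$$

It therefore suffices to show that

$$\int_{\{d\le s\}}d^p\,d\mu+\int_{\{d>s\}}s^ph\,d\mu\ \ge\ \varepsilon^p. \tag{4}$$

This is immediate if $z$ is $\theta$-regular, so suppose that it is not. Take $w$ with $t:=|w-z|<r(z)$.

If $d(w)\le s$, we use $d(w)\ge s-t\ge r(z)-t$.

If $d(w)>s$, then either $w\notin E$, or $Q\theta r(w)<t<d(w)$ because $z$ is not regular. In both cases,

$$h(w)=\mathbb P\big(\theta Tr(w)\ge d(w)\big)=\min\Big\{1,\frac{2\theta r(w)}{\theta r(w)+d(w)}\Big\}^p .$$

Since $\theta r(w)\ge s-\theta t>0$ and $d(w)\le s+\theta t$, we obtain $s^ph(w)\ge(s-\theta t)^p\ge(r(z)-t)^p$.

The integrand in (4) is thus at least $(r(z)-|w-z|)_+^p$ everywhere, and (3) completes the proof. ∎

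**Lemma 8.** *Let Assumption 1 hold, let $\rho$ be as in Lemma 7, and let $v=(\bar w,\rho,\xi)$ with $\xi\sim\mathcal U$ independent of $(\bar w,\rho)$. Then*

$$G_k(x,v)=\{x':\|x'-g_k(x,\bar w,\xi)\|\le\ell_k\rho\}$$

*is sound and has every margin $\kappa>\mathbb E[\rho]$. Hence $\kappa^*\le\mathbb E[\rho]$.*

**Proof.** Fix $k$, $x$ and a closed set $A$. The set $A_\xi=\{w:g_k(x,w,\xi)\in A\}$ is closed, and $G_k(x,v)$ meets $A$ whenever $d_{A_\xi}(\bar w)\le\rho$. Applying Lemma 7 and integrating over $\xi$ gives soundness.

Drive the nominal trajectory by $(\bar w_k,\xi_k)$. By induction, every trajectory of the model satisfies $\|x_k-\bar x_k\|\le\sum_{j<k}\ell_j\rho_j$. So (2) holds with

$$\eta(L)=\mathbb P\Big(\sup_k\sum_{j<k}\ell_j(\rho_j-\kappa)>L\Big),$$

which tends to zero by the strong law of large numbers. ∎

These maps have compact convex values. If $g_k$ is affine, their graphs are convex, as in [8, Assumption 21].

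## 4 A Lower Bound for All Sound Models

A general model may change the shape of its sets with the state, and it may use the random input differently at different states. We begin with a property that it cannot avoid.

**Definition 9 (Thick Set).** A *codebook* is a nonempty finite set $F\subset\mathbb Q^m$ with $\int d_F^p\,d\mu\le\varepsilon^p$. A closed set is *thick* if it meets every codebook.

There are countably many codebooks. Each carries a law in $\mathcal P$, namely the image of $\mu$ under a nearest-point map.

**Lemma 10.** *The closed ball of radius $r(z)$ around $z$ is thick. Every thick set $K\neq\mathbb R^m$ satisfies*

$$\int d_{K^c}^p\,d\mu\ge\varepsilon^p. \tag{5}$$

**Proof.** If a nonempty finite set $F$ misses the ball, then $d_F(z)>r(z)$ and $d_F(w)\ge(d_F(z)-|w-z|)_+$. By (3), $F$ is not a codebook.

For the second claim, enumerate the rational points of the open set $K^c$, and let $F_j$ consist of the first $j$ of them. Then $d_{F_j}\downarrow d_{K^c}$ and $d_{F_1}\in L^p(\mu)$. No $F_j$ is a codebook, so dominated convergence gives (5). ∎

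**Definition 11 (Gain).** A *test function* is a random $1$-Lipschitz function $\phi:\mathbb R^m\to\mathbb R$ with $\mathbb E|\phi(0)|<\infty$. Its *gain* is $\gamma(\phi)=\int\gamma_\phi\,d\mu$, where

$$\gamma_\phi(z)=\inf\Big\{\mathbb E\big[\sup_K\phi-\phi(z)\big]: K\text{ thick},\ z\in K\Big\}.$$

Lemma 10 gives $0\le\gamma_\phi\le r$. Adding a point $z'$ to a set containing $z$ raises the supremum of $\phi$ by at most $|z-z'|$. Hence $\gamma_\phi$ is Lipschitz.

The next two lemmas provide test functions with large gain.

**Lemma 12.** *There is a test function with $\gamma_\phi\ge\frac p{2(p+1)}\,r$ everywhere.*

**Proof.** Let $z_1,z_2,\dots$ be i.i.d. with law $\mu$, and define

$$J(z)=\inf_{i\ge1}\big(|z-z_i|+\varepsilon\, i^{1/p}\big).$$

This is a test function. For $0<s\le r(z)$, the union bound gives

$$\mathbb P(J(z)<s)\le\sum_{i\ge1}\mathbb P\Big(i<\frac{(s-|z-z_1|)_+^p}{\varepsilon^p}\Big)\le\int\frac{(s-|z-w|)_+^p}{\varepsilon^p}\,d\mu(w)\le\Big(\frac s{r(z)}\Big)^p .$$

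The last step uses (3) and $(s-t)_+\le\frac sr(r-t)_+$ for $t\ge0$. Integrating over $s$ yields $\mathbb E[J(z)]\ge\frac p{p+1}r(z)$.

Let $\phi=-J$ with probability $1/2$. Otherwise let $\phi=\pm\langle e_1,\cdot\rangle$ with a fair random sign. Fix a thick set $K\ni z$, and let $a=\sup d_{K^c}$ be its inradius.

In the linear case, the expectation of $\sup_K\phi-\phi(z)$ is half the width of $K$ in direction $e_1$. This is at least $a$, so we may assume $a<\infty$.

Then (5) gives $a^p\mu(K)\ge\varepsilon^p$. The first index $i$ with $z_i\in K$ has mean $1/\mu(K)$, so Jensen's inequality gives

$$\mathbb E\big[\inf_KJ\big]\le\varepsilon\,\mu(K)^{-1/p}\le a .$$

Averaging the two cases,

$$\mathbb E\big[\sup_K\phi-\phi(z)\big]\ge\frac12\Big(\frac p{p+1}r(z)-a\Big)+\frac a2=\frac p{2(p+1)}r(z).\qquad∎$$

Let $\phi_{\rm lin}=\langle u,\cdot\rangle$, with $u$ uniform on the unit sphere. For this test function, the expectation in Definition 11 is $M(K):=\mathbb E\sup_{w\in K}\langle u,w\rangle$, which is half the mean width of $K$. Note that $M(K)\ge c_m\operatorname{diam}K$ for some $c_m>0$.

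**Lemma 13.** *Every nonempty compact set $K$ satisfies*

$$\int_{\mathbb R^m}d_{K^c}^p\,dw\le b\,M(K)^{m+p}. \tag{6}$$

*If $\mu$ has a density bounded by $\Lambda$, then $\gamma(\phi_{\rm lin})\ge\big(\varepsilon^p/(b\Lambda)\big)^{1/(m+p)}$.*

**Proof.** Let $K_t=\{d_{K^c}>t\}$. If $K_t$ is nonempty, its $t$-neighborhood lies in $K$, so $M(K_t)\le M(K)-t$. Urysohn's inequality [17] states that $\operatorname{vol}(C)\le\omega_mM(C)^m$ for compact convex $C$. Applied to the closed convex hull of $K_t$, it gives

$$\operatorname{vol}(K_t)\le\omega_m(M(K)-t)_+^m .$$

Multiplying by $pt^{p-1}$ and integrating proves (6). The second claim follows from (5) and (6), since unbounded sets have $M(K)=\infty$. ∎

**Lemma 14.** *If $\kappa<\gamma(\phi)$, there is a test function of gain greater than $\kappa$ that takes finitely many values, each a bounded function.*

**Proof.** See Appendix A.2. ∎

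We now turn a test function into a system that no sound model can certify.

**Theorem 15.** *Let $\phi$ be a test function and let $0<\kappa<\gamma(\phi)$. There are a constant $C$ and a two-periodic system (1), with state $(y,z)\in\mathbb R\times\mathbb R^m$ and satisfying Assumption 1, such that the following hold for $U_L=\{y\ge L\}$.*

1. *Every sound model has $\mathsf P_\infty^\Sigma(0,U_L)=1$ for all $L>0$.*
2. *No sound model has a margin smaller than $\kappa$.*
3. *If $\kappa>\varepsilon$, then under every admissible input the system started at $0$ enters $U_L$ with probability at most $\exp(-2(\kappa-\varepsilon)L/C^2)$.*

*In particular, $\kappa^*\ge\gamma(\phi)$.*

**Proof.** By Lemma 14, we may assume that $\phi$ takes finitely many values $\phi_1,\phi_2,\dots$, all bounded in absolute value by some $c$. Choose a nondecreasing integer-valued function $i$ on $(0,1)$ such that $\phi_{i(\xi)}$ has the law of $\phi$. Put

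$$H(z,\xi)=2c\,i(\xi)+\phi_{i(\xi)}(z)-c',$$

with $c'$ chosen so that $\int\mathbb E[H(z,\xi)]\,d\mu(z)=-\kappa$. Then $H$ is $1$-Lipschitz in $z$, nondecreasing in $\xi$, and bounded in absolute value by some $C$. Define

$$g_k\big((y,z),w,\xi\big)=\begin{cases}(y,\ w)&k\text{ even},\\ (y+H(z,\xi),\ 0)&k\text{ odd}.\end{cases}$$

Assumption 1 holds for the norm $|y|+|z|$, with $\ell_k=1$ exactly when $k$ is even.

Let $\psi(z)=\mathbb E[H(z,\xi)]+\gamma_\phi(z)$. This function is bounded and continuous, and $\beta:=\int\psi\,d\mu=\gamma(\phi)-\kappa>0$. By Definition 11, every thick set $K$ satisfies

$$\mathbb E\big[\sup_{z\in K}H(z,\xi)\big]\ge\sup_K\psi . \tag{7}$$

Fix a sound model, an even time $k$ and a state $(y,z)$. Let $Y(v,v')$ be the supremum of the increase in the first coordinate over all two-step trajectories from this state with inputs $v,v'$.

*The even step.* Consider the closed set

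$$K(v)=\{z':(y,z')\in G_k((y,z),v)\}.$$

For each codebook $F$, apply soundness to $\{y\}\times F$ and a law in $\mathcal P$ carried by $F$. This shows that $K(v)$ is almost surely thick. Next apply soundness to $\{y\}\times\{\psi\ge t\}$ and $\mu$. This gives $\mathbb P(\sup_{K(v)}\psi\ge t)\ge\mu(\psi\ge t)$ for all $t$, and hence

$$\mathbb E\big[\sup_{K(v)}\psi\big]\ge\beta . \tag{8}$$

*The odd step.* Fix $v$ with $K(v)$ thick, and put $H^*(u)=\sup_{z'\in K(v)}H(z',u)$. Take $z'\in K(v)$ and $u\in(0,1)$. From $(y,z')$, the system increases $y$ by at least $H(z',u)$ whenever $\xi\ge u$. Soundness therefore gives

$$\mathbb P_{v'}\big(Y\ge H(z',u)\big)\ge1-u .$$

Letting $H(z',u)$ increase to $H^*(u)$, we get $\mathbb P_{v'}(Y\ge H^*(u))\ge1-u$. Since $H^*$ is nondecreasing, $Y(v,\cdot)$ stochastically dominates $H^*(\xi)$. This holds however the model couples its outcomes at different states. Together with (7), (8) and $|H^*|\le C$, it gives

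$$Y\ge-C\ \text{ a.s.},\qquad\mathbb E[\min\{Y,C\}]\ge\beta . \tag{9}$$

*Proof of 1.* Let $y_j^*$ be the supremum of the first coordinate over the states reachable from $0$ at time $2j$. Put $D_j=\min\{y^*_{j+1}-y^*_j,C\}$ if $y_j^*<\infty$, and $D_j=C$ otherwise.

Fix $v_0,\dots,v_{2j-1}$, and apply (9) to reachable states whose first coordinates approach $y_j^*$. We obtain $|D_j|\le C$ almost surely and

$$\mathbb E[D_j\mid v_0,\dots,v_{2j-1}]\ge\beta .$$

By the strong law for bounded martingale differences, $\sum_jD_j=\infty$ almost surely. Hence $\sup_jy_j^*=\infty$ almost surely, which proves 1.

*Proof of 2.* Let $\kappa'<\kappa$. The nominal process $\bar y_{2j}=\bar y_{2j+1}$ is a random walk with mean step $-\kappa$, and $n_k=\lceil k/2\rceil$. So $Z=\sup_k(\bar y_k+\kappa'n_k)$ is almost surely finite. If the model had margin $\kappa'$, then (2) with $X_u=U_{2L}$ would give $1\le\mathbb P(Z\ge L)+\eta(L)$. This fails for large $L$.

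*Proof of 3.* The function $z\mapsto\mathbb E[H(z,\xi)]$ is $1$-Lipschitz, and $W_1\le W_p$. Under an admissible input, the increments $H(w_{2j},\xi_{2j+1})$ therefore have conditional mean at most $\varepsilon-\kappa$. By Hoeffding's lemma, $\exp(\lambda y_{2j})$ is a supermartingale for $\lambda=2(\kappa-\varepsilon)/C^2$. Ville's inequality gives the bound. ∎

**Theorem 16.** *For every $m\ge1$, $1<p<\infty$, $\varepsilon>0$ and $\mu$ with finite $p$th moment,*

$$\frac p{2(p+1)}\int r\,d\mu\le\kappa^*\le\frac{p+1}{p-1}\int r\,d\mu .$$

**Proof.** The lower bound follows from Lemma 12 and Theorem 15. The upper bound is Lemma 8 with $\theta=1$ and $E=\emptyset$. ∎

## 5 The Sharp Constant for Small Ambiguity

In this section we let $\varepsilon\to0$ and close the gap between the two bounds. Put $\delta=\varepsilon^{p/(m+p)}$, so that $\delta^{m+p}=\varepsilon^p$.

**Lemma 17.** *The functions $r/\delta$, for $0<\varepsilon\le1$, are uniformly integrable with respect to $\mu$.*

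**Proof.** See Appendix A.3. ∎

**Lemma 18.** *Let $m\ge2$ and $0<b'<b$. There is $R<\infty$ such that every closed $A\subset\mathbb R^m$ with $d_A(0)=1$ satisfies*

$$\int_{\{|w|\le R,\ d_A\le1\}}d_A^p\,dw\ge b'.$$

**Proof.** See Appendix A.4. ∎

**Theorem 19.** *Let $m\ge2$ and $1<p<\infty$. Let $\mu$ have finite $p$th moment, and let $f$ be the density of its absolutely continuous part. Then*

$$\lim_{\varepsilon\to0}\ \varepsilon^{-\frac p{m+p}}\,\kappa^*=b^{-\frac1{m+p}}\int_{\mathbb R^m}f^{\,1-\frac1{m+p}}\,dw<\infty .$$

**Proof.** Define the rescaled measures $\mu_{z,\delta}(A)=\delta^{-m}\mu(z+\delta A)$. Equation (3) becomes

$$\int\big(r(z)/\delta-|w|\big)_+^p\,d\mu_{z,\delta}(w)=1. \tag{10}$$

Call $z$ a *density point* if $0<f(z)<\infty$ and $\mu_{z,\delta}\to f(z)\,dw$ in total variation on bounded sets. By the differentiation theorems [16, Chapter 7], almost every point for the absolutely continuous part of $\mu$ is a density point. For almost every point for the singular part, $\mu_{z,\delta}$ tends to infinity on each ball around $0$.

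By (10), $r/\delta\to r_0$ holds $\mu$-almost everywhere, where $r_0=(bf)^{-1/(m+p)}$ at density points and $r_0=0$ elsewhere. By Lemma 17, the convergence also holds in $L^1(\mu)$. The claimed limit is $\int r_0\,d\mu$, which is therefore finite.

*Lower bound.* Fix a density point $z$. Along a sequence $\varepsilon\to0$, take thick sets $K\ni z$ with $M(K)=O(\delta)$. The sets $K'=(K-z)/\delta$ lie in a fixed ball. By (5) and (6),

$$1\le\int d_{(K')^c}^p\,d\mu_{z,\delta}=f(z)\int d_{(K')^c}^p\,dw+o(1)\le f(z)\,b\,M(K')^{m+p}+o(1).$$

Thus $\liminf\gamma_{\phi_{\rm lin}}(z)/\delta\ge r_0(z)$. Theorem 15 and Fatou's lemma give $\liminf\kappa^*/\delta\ge\int r_0\,d\mu$.

*Upper bound.* Fix $\theta>1$ and $Q\ge1$. Let $E_\varepsilon$ consist of the points $w$ whose distance from the set of non-$\theta$-regular points exceeds $Q\theta r(w)$. This set is open and satisfies the hypothesis of Lemma 7.

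We claim that each density point $w$ belongs to $E_\varepsilon$ for all small $\varepsilon$. Otherwise, along a sequence $\varepsilon\to0$, there are non-regular points $z_\varepsilon$ with $|z_\varepsilon-w|=O(\delta)$. The measures $\mu_{z_\varepsilon,\delta}$ are bounded translates of $\mu_{w,\delta}$, so they have the same limit. By (10), $r(z_\varepsilon)/\delta\to r_0(w)$.

Put $s=\theta r(z_\varepsilon)$, and apply Lemma 18, rescaled, with $b'=b/\theta$. Uniformly over closed $A$ with $d_A(z_\varepsilon)=s$,

$$\varepsilon^{-p}\int_{\{d_A\le s\}}d_A^p\,d\mu\ \ge\ f(w)\,b'\,(s/\delta)^{m+p}-o(1)\ \longrightarrow\ \theta^{m+p-1}>1 .$$

So $z_\varepsilon$ is eventually regular. This contradiction proves the claim.

Lemma 8 now gives

$$\kappa^*\le\theta\big(1+\mathbb E[T\,\mathcal I_{\{T>Q\}}]\big)\int r\,d\mu+\theta\,\mathbb E[T]\int_{E_\varepsilon^c}r\,d\mu .$$

The function $\mathcal I_{E_\varepsilon^c}\,r/\delta$ tends to zero $\mu$-almost everywhere. By Lemma 17, the last integral is $o(\delta)$. Divide by $\delta$ and let $\varepsilon\to0$. Then let $Q\to\infty$ and $\theta\downarrow1$. ∎

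In Theorem 15, the adversary chooses $z'$ with knowledge of the next input, as the reach probability of [8] permits. The supermartingale condition of [8, Definition 29] involves only a one-step expectation. For that quantity, a model tailored to the barrier function avoids the dependence on dimension.

**Proposition 20.** *Let Assumption 1 hold, let $\operatorname{supp}\mu$ have diameter at most $D$, and let $\varepsilon\le D$. For every $1$-Lipschitz $B:\mathbb R^n\to\mathbb R$, there is a sound model such that, for all $k$ and $x$,*

$$\mathbb E\Big[\sup_{G_k(x,v)}B\Big]\le\mathbb E\big[B(g_k(x,\bar w,\xi))\big]+\Big(4+\frac1{p-1}\Big)D^{\frac1{p+1}}\varepsilon^{\frac p{p+1}} .$$

**Proof.** See Appendix A.5. ∎

**Remark 21.** If the disturbance is replaced by a state-independent set, as in [8, Example 9], the loss already appears in one step. Suppose $x+\Gamma(v)$ is sound for $x^+=x+w$. The argument for (8) gives $\mathbb E[M(\Gamma)]\ge\gamma(\phi_{\rm lin})$. Averaging over directions shows that some unit vector $u$ satisfies

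$$\mathbb E\Big[\sup_{w\in\Gamma}\langle u,w\rangle\Big]\ge\langle u,\mathbb E\bar w\rangle+\gamma(\phi_{\rm lin}).$$

Under any law in $\mathcal P$, the excess drift in direction $u$ is at most $\varepsilon$.

## 6 Numerical Examples

We evaluate the bounds for $p=2$. In each example, the ambiguous system itself has every margin above $\varepsilon$.

**Example 22 (Uniform Noise).** Let $\mu$ be uniform on the unit square. Then $b=\pi/6$, and Theorem 19 gives

$$\kappa^*\sim(6/\pi)^{1/4}\sqrt\varepsilon\approx1.18\sqrt\varepsilon .$$

By Lemma 13 and Theorem 15, $(6/\pi)^{1/4}\sqrt\varepsilon$ is also a lower bound for every $\varepsilon$.

**Example 23 (Gaussian Noise).** Let $\mu$ be standard Gaussian on $\mathbb R^{10}$. Then $b=\pi^5/(120\cdot66)$ and $\Lambda=(2\pi)^{-5}$, so

$$\kappa^*\ge(253440\,\varepsilon^2)^{1/12}.$$

For $\varepsilon=0.01$, this exceeds $1.3$. Theorem 15 then gives a system that drifts away from the unsafe set by at least $1.29$ per period under every admissible input. Yet every sound inclusion reaches that set almost surely. Having $\kappa^*\le0.01$ would require $\varepsilon<2\cdot10^{-15}$.

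**Example 24 (Empirical Laws).** Let $\mu$ be uniform on $S$ points whose mutual distances are at least $\varepsilon\sqrt S$. Then $r=\varepsilon\sqrt S$ at each of these points, and Theorem 16 gives

$$\tfrac13\,\varepsilon\sqrt S\le\kappa^*\le3\,\varepsilon\sqrt S .$$

In this regime, the relative loss grows with the number of samples.

## 7 Conclusion

For nonexpansive systems, Wasserstein ambiguity can be modeled by a stochastic difference inclusion. The worst-case margin is governed by the mean clearing radius, which can be far larger than the ambiguity radius. Random balls attain this margin up to factors depending only on $p$. They attain it asymptotically when $m\ge2$ and the nominal law has a density. The lower bound concerns the reach probability of the model itself, so better barrier functions cannot remove it.

We have not determined the sharp constant for $m=1$, the optimal margin against an adversary with no knowledge of future inputs, or the effect of adding state variables to the model.

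## Appendix A: Technical Proofs

### A.1 Proof of Lemma 4

Optimal couplings can be chosen measurably in their marginals [18, Corollary 5.22]. On an enlarged space, we can thus construct $\bar w_k$ such that, given the past, $(\bar w_k,w_k)$ optimally couples $\mu$ and $\nu_k$ and is independent of $\xi_k$. The pairs $(\bar w_k,\xi_k)$ are i.i.d. and drive a nominal trajectory. We have

$$\|x_k-\bar x_k\|\le\sum_{j<k}\ell_j|w_j-\bar w_j|\le\varepsilon n_k+Z_{n_k},$$

where $Z$ is the martingale obtained by conditionally centering the terms with $\ell_j=1$.

For $q=\min\{p,2\}$, its increments have $L^q$ norm at most $2\varepsilon$. The von Bahr–Esseen inequality [2] gives $\mathbb E|Z_j|^q\le2j(2\varepsilon)^q$. Applying Doob's inequality on the blocks $2^i\le j<2^{i+1}$ yields

$$\mathbb P\big(\exists j: Z_j>L+(\kappa-\varepsilon)j\big)\le\sum_{i\ge0}\frac{2^{i+2}(2\varepsilon)^q}{(L+(\kappa-\varepsilon)2^i)^q}=:\eta(L).$$

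Since $q>1$, dominated convergence gives $\eta(L)\to0$. ∎

### A.2 Proof of Lemma 14

Subtracting $\phi(0)$ does not change the gain, so assume $\phi(0)=0$. Let $\pi_j$ be the projection onto the closed ball of radius $j$, and put $\phi^j=\phi\circ\pi_j$.

Fix $z$, and choose thick sets $K_j\ni z$ that attain $\gamma_{\phi^j}(z)$ within $1/j$. Pass to a subsequence realizing $\liminf\gamma_{\phi^j}(z)$. By [15, Theorem 4.18], a further subsequence of the $K_j$ converges in the Painlevé–Kuratowski sense to a closed set $K\ni z$. Each codebook is finite, so one of its points lies in infinitely many of these $K_j$, and hence in $K$. Thus $K$ is thick.

Every point of $K$ is a limit of points of $K_j$. Therefore $\liminf\sup_{K_j}\phi^j\ge\sup_K\phi$ for every realization of $\phi$. Fatou's lemma gives $\liminf\gamma_{\phi^j}(z)\ge\gamma_\phi(z)$. A second application, in $z$, gives $\gamma(\phi^j)>\kappa$ for some $j$.

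By the Arzelà–Ascoli theorem, the values of $\phi^j$ lie in a set of bounded $1$-Lipschitz functions that is compact in the supremum norm. Rounding to a finite $\tau$-net of this set changes the gain by at most $2\tau$. Take $\tau$ small. ∎

### A.3 Proof of Lemma 17

Let $\tau\ge1$ and $t=\tau\delta$. If $r(z)>t$, then by (3) the closed ball of radius $t/2$ around $z$ has mass at most $(2\varepsilon/t)^p$.

The ball of radius $R$ around $0$ can be covered by at most $C_m(1+(R/t)^m)$ cubes of diameter $t/2$. Each cube meeting $\{r>t\}$ has mass at most $(2\varepsilon/t)^p$. Using Markov's inequality outside the ball, together with $\delta\le1$, we get

$$\mu(r>\tau\delta)\le\frac1R\int|w|\,d\mu+2^pC_m\big(\tau^{-p}+R^m\tau^{-(m+p)}\big).$$

Taking $R=\tau^{(m+p)/(m+1)}$ gives a bound $C\tau^{-(m+p)/(m+1)}$, with $C$ independent of $\varepsilon$. Since $(m+p)/(m+1)>1$, uniform integrability follows. ∎

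### A.4 Proof of Lemma 18

Write $d=d_A$, and note that $b=m\omega_m\int_0^1\sigma^p(1-\sigma)^{m-1}d\sigma$. Choose $\tau\in(0,1/2)$ and then an integer $j_0$ such that

$$m\omega_m\int_\tau^1\sigma^p(1-\sigma)^{m-1}d\sigma\ge b',\qquad j_0\,\omega_m(\tau/2)^{m+p}\ge b'.$$

Put $R=2j_0+1$, and consider the spheres $\{|w|=2j\}$ for $1\le j\le j_0$.

Suppose first that each sphere contains a point with $\tau\le d\le1$. Moving from it toward $A$ by at most $1-\tau$, we find a point with $d=\tau$. The ball of radius $\tau/2$ around that point lies in the shell $\{2j-1<|w|<2j+1\}$, and $\tau/2\le d\le1$ on it. These $j_0$ disjoint balls contribute at least $b'$.

Otherwise, $d$ avoids $[\tau,1]$ on one of the spheres. The sphere is connected because $m\ge2$, so there are two cases.

*Case 1: $d<\tau$ on the sphere.* Along each ray from $0$ to the sphere, $\sigma(t)=d(tu)$ is $1$-Lipschitz and goes from $1$ to below $\tau$. Also $t\ge1-\sigma(t)$. Hence

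$$\int_{\{\sigma\le1\}}\sigma^pt^{m-1}dt\ge\int_{\{\sigma\le1\}}\sigma^p(1-\sigma)^{m-1}|\sigma'|\,dt\ge\int_\tau^1\sigma^p(1-\sigma)^{m-1}d\sigma .$$

Integrating over directions gives at least $b'$.

*Case 2: $d>1$ on the sphere.* Use rays from a point $a\in A$ with $|a|=1$. Along each ray to the sphere, $\sigma(t)=d(a+tu)$ goes from $0$ to above $1$, and $t\ge\sigma(t)$. The same argument gives at least $m\omega_m\int_0^1\sigma^{p+m-1}d\sigma$. By Hölder's inequality, this is at least $b$. ∎

### A.5 Proof of Proposition 20

Put $s=(D\varepsilon^p)^{1/(p+1)}\ge\varepsilon$. Fix $k,x,\xi$, and let $h(w)=B(g_k(x,w,\xi))$. This function is $1$-Lipschitz. Its extreme values $h^-\le h^+$ on $\operatorname{supp}\mu$ differ by at most $D$.

Under an optimal coupling of $\mu$ and $\nu\in\mathcal P$, the conditions $h(w)\ge t$ and $h(\bar w)<t-s$ force $|w-\bar w|\ge\max\{s,t-h^+\}$. Hence

$$\nu(h\ge t)\le F(t):=\min\Big\{1,\ \mu(h\ge t-s)+\frac{\varepsilon^p}{\max\{s,t-h^+\}^p}\Big\}.$$

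The function $F$ is nonincreasing and left-continuous, equals $1$ for $t\le h^-$, and tends to $0$. For an independent $u\sim\mathcal U$, the variable $q=\max\{t:F(t)\ge u\}$ satisfies $\mathbb P(q\ge t)=F(t)$. It is a Borel function of $(x,\xi,u)$. Set

$$G_k(x,(\xi,u))=\{x':B(x')\le q+s\}.$$

This set is nonempty and closed. It meets a nonempty closed set $A$ whenever $q\ge\inf_AB$, so the model is sound. Finally, given $\xi$,

$$\mathbb E[q]=h^-+\int_{h^-}^\infty F\,dt\le\int h\,d\mu+s+(D+s)\frac{\varepsilon^p}{s^p}+\frac{\varepsilon^ps^{1-p}}{p-1}\le\int h\,d\mu+\Big(3+\frac1{p-1}\Big)s .$$

Adding $s$ and integrating over $\xi$ proves the claim. ∎
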